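# A short proof of the consistency of orthogonal symmetric non-negative matrix factorization under block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Paul and Chen that orthogonal symmetric non-negative matrix tri-factorization recovers the communities of a block model consistently. A single argument covers the adjacency and normalized Laplacian matrices, with or without degree correction. Expanding one square bounds the error in the fitted subspace, and the Cauchy–Schwarz inequality converts this error into a count of mis-clustered nodes. The only result quoted is the matrix Bernstein inequality. The proof also removes a uniform convergence hypothesis, weakens the eigenvalue conditions and gives a finite sample bound.

*MSC:* Primary 62H30, 62F12; secondary 15A23.

*Keywords:* Community detection, mis-clustering rate, non-negative matrix factorization, stochastic block model.

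## 1. Introduction

Community detection seeks to divide the nodes of a network into groups with similar patterns of connection. Methods for this task are usually assessed under the stochastic block model (SBM) and the degree corrected stochastic block model (DCSBM) of Karrer and Newman [6]. A method is consistent if the fraction of nodes it mislabels tends to zero in probability. Spectral clustering was analyzed from this point of view by Rohe et al. [14], Qin and Rohe [13] and Lei and Rinaldo [7].

Non-negative matrix factorization offers an alternative in which the labels are read directly from a factor. The orthogonal symmetric non-negative matrix tri-factorization (OSNTF) is due to Ding et al. [4], and its connection with the DCSBM was recently pursued by Dache et al. [2]. Its consistency under the SBM and the DCSBM is the main result of Paul and Chen [11, Theorems 2 and 3]. That preprint later appeared in revised form [12]. Our statements and comparisons refer to [11], and we have not checked them against the theorems of [12].

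The proof in [11] shows that exact factorizations are unique, rewrites OSNTF as a maximization problem, and proves uniform convergence of the new objective. It then obtains the curvature of the population objective from the Davis–Kahan theorem and an alignment of bases, and examines the factors row by row.

In this paper we dispense with those steps. We use only that the fitted factorization approximates the data at least as well as the true one. This bounds the error by the action of the noise on $K$ *fixed* vectors, which a variance calculation controls. Our one outside tool, the matrix Bernstein inequality, also underlies the bounds of Chung and Radcliffe [1] quoted in [11]. We need neither eigenvector perturbation theory nor the sharper spectral norm estimates of [7].

Section 2 sets out the method and the models. Section 3 states three lemmas and the consistency theorems, and Section 4 compares the two proofs. All proofs are in the Appendix.

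## 2. Method and models

Let $A$ be the adjacency matrix of an undirected graph on $N$ nodes, and let $D$ be the diagonal matrix of degrees. The normalized Laplacian is $L=D^{-1/2}AD^{-1/2}$, with zero rows and columns at isolated nodes. We write $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The notation $H\ge0$ is entrywise.

For $X=A$ or $X=L$, the OSNTF of order $K$ is any solution

$$
(\hat H,\hat S)\in\operatorname*{arg\,min}_{H_{N\times K}\ge0,\ S_{K\times K}\ge0,\ H^TH=I}\|X-HSH^T\|_F. \tag{2.1}
$$

Node $i$ is placed in the cluster $\hat C_l$ for which $\hat H_{il}$ is largest, with ties broken arbitrarily. Orthogonal non-negative vectors have disjoint supports, so column $l$ of $\hat H$ vanishes outside $\hat C_l$.

Let $C_1,\dots,C_K$ be the true communities, all non-empty, with membership matrix $Z\in\{0,1\}^{N\times K}$. The mis-clustering rate is

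$$
r=\frac1N\min_\pi\sum_{l=1}^K|\hat C_l\setminus C_{\pi(l)}|,
$$

where $\pi$ runs over the permutations of the labels. We write $r_A$ or $r_L$ to indicate the input.

Under the DCSBM the population adjacency matrix is

$$
\mathcal A=\Theta ZBZ^T\Theta\in[0,1]^{N\times N},
$$

where $B\ge0$ is symmetric and non-singular, and $\Theta$ is diagonal with entries $\theta_i>0$. The SBM is the case $\Theta=I$. The entries $A_{ij}$, $i\le j$, are independent Bernoulli$(\mathcal A_{ij})$ variables. We also allow the diagonal of $A$ to be set to zero, and the proofs cover both conventions. All parameters may depend on $N$.

Let $\mathcal D$ be the diagonal matrix of row sums of $\mathcal A$, with largest entry $\Delta$ and smallest diagonal entry $\delta$. The population Laplacian is $\mathcal L=\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}$. Let $\lambda^{\mathcal A}$ and $\lambda^{\mathcal L}$ be the smallest absolute values of the non-zero eigenvalues of $\mathcal A$ and $\mathcal L$. We treat the two inputs together by setting

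$$
(X,M,\lambda,\sigma^2)=(A,\mathcal A,\lambda^{\mathcal A},\Delta)
\quad\text{or}\quad
(L,\mathcal L,\lambda^{\mathcal L},1/\delta).
$$

In both cases $E=X-M$ is the noise and $\rho=\lambda^2/\sigma^2$ is the signal to noise ratio.

## 3. Consistency of OSNTF

### 3.1. Recovery

As observed in [11], the population matrix has an exact factorization. For $i\in C_k$ we have $\mathcal D_{ii}=\theta_ig_k$, where $g=BZ^T\Theta\mathbf 1$ has positive entries. Hence $M=UB_*U^T$, where

- $U=\Theta Z$ and $B_*=B$ if $M=\mathcal A$;
- $U=\Theta^{1/2}Z$ and $(B_*)_{kl}=B_{kl}/\sqrt{g_kg_l}$ if $M=\mathcal L$.

Scaling the columns of $U$ to unit length gives

$$
M=\bar H\bar S\bar H^T,\qquad \bar H\ge0,\quad\bar S\ge0,\quad\bar H^T\bar H=I. \tag{3.1}
$$

Column $k$ of $\bar H$ has support $C_k$. The matrix $\bar S$ is symmetric and non-singular, so its eigenvalues are the $K$ non-zero eigenvalues of $M$.

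Let $m$ be the smallest positive entry of $\bar H$. For the two inputs it equals, respectively,

$$
m_A=\min_k\min_{i\in C_k}\frac{\theta_i}{\sqrt{(Z^T\Theta^2Z)_{kk}}},
\qquad
m_L=\min_k\min_{i\in C_k}\sqrt{\frac{\theta_i}{(Z^T\Theta Z)_{kk}}}.
$$

Under the SBM both equal $N_{\max}^{-1/2}$, where $N_{\max}=\max_k|C_k|$.

Put $\bar Q=I-\bar H\bar H^T$ and $\hat Q=I-\hat H\hat H^T$. We measure the distance $s\ge0$ between the true and fitted subspaces by

$$
s^2=K-\|\bar H^T\hat H\|_F^2=\|\hat Q\bar H\|_F^2=\|\bar Q\hat H\|_F^2. \tag{3.2}
$$

The first lemma is deterministic and carries the main idea.

**Lemma 1.** *Every solution of (2.1) satisfies*

$$
(\lambda-\|E\|_2)\,s\le3\|E\bar H\|_F.
$$

This has the form of the residual $\sin\Theta$ bound of Davis and Kahan [3], although $\hat H$ need not span an invariant subspace of $X$. The proof starts from the usual least squares comparison with the truth. It passes through $\|\hat QM\|_F$, as Luo et al. [8] do for the truncated singular value decomposition.

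### 3.2. Concentration of the noise

We use the two-sided form of the matrix Bernstein inequality.

**Proposition 1** (Tropp [15, Theorem 1.4]). *Let $Y$ be a finite sum of independent, mean zero, symmetric $n\times n$ random matrices, each of spectral norm at most $R$. If $\|\mathbb EY^2\|_2\le\sigma^2$, then for every $t>0$,*

$$
\mathbb P(\|Y\|_2\ge t)\le2n\exp\left(-\frac{t^2}{2\sigma^2+2Rt/3}\right).
$$

The next lemma controls the two noise terms in Lemma 1.

**Lemma 2.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le4Ne^{-\rho/76}$ such that*

$$
\|E\|_2\le\tfrac7{10}\lambda\ \text{ on }\Omega,
\qquad
\mathbb E\big[\|E\bar H\|_F^2\,\mathbf 1_\Omega\big]\le\tfrac{49}4K\sigma^2.
$$

The spectral norm part follows the method of Oliveira [10] and Chung and Radcliffe [1], who separate the fluctuation of the edges from that of the degrees. The same separation gives the second moment.

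### 3.3. Characterizing mis-clustering

Because both factors have columns with disjoint supports, the distance $s$ controls the labels directly.

**Lemma 3.** *The mis-clustering rate satisfies $Nm^2r\le2s^2$.*

Related comparisons between distances on partitions are due to Meilă [9]. Matching clusters by majority is a standard device; see, for example, Even et al. [5]. Here the two factors may weight the nodes differently, and nothing is assumed about the fitted cluster sizes.

The three lemmas combine into a finite sample bound.

**Theorem 1.** *Under the SBM or the DCSBM, for either input and every $\eta>0$,*

$$
\mathbb P(r\ge\eta)\le4Ne^{-\rho/76}+\frac{2450\,K}{\eta\,Nm^2\rho}. \tag{3.3}
$$

The result of Paul and Chen follows at once.

**Theorem 2.** *Let the graph come from a $K$ class SBM or DCSBM, and let $0<\epsilon<1$. Suppose that, as $N\to\infty$,*

*(a) $N_{\max}\asymp N/K$ for the SBM, or $m_A,m_L\asymp\sqrt{K/N}$ for the DCSBM;*

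*(b) $\lambda^{\mathcal A}\ge4\|\mathcal A\|_F^{1/2}\big(\Delta\log(2N/\epsilon)/K\big)^{1/4}$;*

*(c) $\lambda^{\mathcal L}\ge4\|\mathcal L\|_F^{1/2}\big(3\log(4N/\epsilon)/(K\delta)\big)^{1/4}$.*

*Then $r_A\overset p\to0$ and $r_L\overset p\to0$. In fact, both are $O_p(1/\log N)$.*

Conditions (a)–(c) are those of [11, Theorems 2 and 3], with the same constants. The further hypothesis made there, uniform convergence of the objective function, is not needed.

### 3.4. Application to the four parameter SBM

Take $K\ge2$ blocks of equal size, with fixed connection probabilities $a$ within blocks and $b$ between blocks, where $a>b>0$. Then $\Delta=\delta=N(a+(K-1)b)/K$, $\lambda^{\mathcal A}=N(a-b)/K$ and $\mathcal L=\mathcal A/\Delta$. For both inputs,

$$
Nm^2=K,\qquad\rho=\frac{N(a-b)^2}{K(a+(K-1)b)}\asymp\frac N{K^2}.
$$

Theorem 1 therefore gives consistency, with $r=O_p(K^2/N)$, whenever $K=o((N/\log N)^{1/2})$. The range obtained in [11] is $K=o((N/\log N)^{1/3})$.

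## 4. Discussion

The argument also settles two points that need attention in the proof in [11]. First, the alignment of bases used there produces an orthogonal matrix, which is then treated as a permutation. Lemma 3 constructs the permutation. Second, the margin in the objective obtained there is proportional to the error level $\eta$, and (b) and (c) do not ensure that it exceeds the noise bound for small $\eta$. In Lemma 1 the spectral norm of the noise need only be a fixed fraction of $\lambda$. Convergence to zero comes from the second moment of $E\bar H$, which has no logarithmic factor.

Global optimality is used only through the inequality $\|X-\hat H\hat S\hat H^T\|_F\le\|X-M\|_F$. The results thus hold for any feasible pair that satisfies it. We do not address whether a given algorithm finds such a pair.

Finally, Lemmas 1 and 3 apply to any symmetric input $X$, such as a regularized adjacency matrix. Inequality (5.1) below gives $\lambda s\le3\sqrt K\|E\|_2$, so the bound $r\le18K\|X-M\|_2^2/(Nm^2\lambda^2)$ always holds.

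## 5. Appendix

### 5.1. Proof of Lemma 1

By (3.1), the pair $(\bar H,\bar S)$ is feasible in (2.1). Since $\hat Q$ is an orthogonal projection with $\hat Q\hat H=0$, and $E$ is symmetric,

$$
\|\hat QM+\hat QE\|_F^2
=\|\hat Q(X-\hat H\hat S\hat H^T)\|_F^2
\le\|E\|_F^2
=\|\hat QE\|_F^2+\|E\hat H\|_F^2.
$$

Put $x=\|\hat QM\|_F$. Expanding the left side and using $M=M\bar H\bar H^T$, we get

$$
x^2\le-2\langle\hat QM,E\bar H\bar H^T\rangle+\|E\hat H\|_F^2
\le2x\|E\bar H\|_F+\|E\hat H\|_F^2.
$$

For $u,v\ge0$, the inequality $x^2\le2xu+v^2$ implies $x\le2u+v$. Also $x=\|\hat Q\bar H\bar S\|_F\ge\lambda s$ by (3.2). Hence

$$
\lambda s\le2\|E\bar H\|_F+\|E\hat H\|_F. \tag{5.1}
$$

Finally, $\hat H=\bar H(\bar H^T\hat H)+\bar Q\hat H$ with $\|\bar H^T\hat H\|_2\le1$, so

$$
\|E\hat H\|_F\le\|E\bar H\|_F+\|E\|_2\,s.
$$

Substituting this in (5.1) proves the lemma. ∎

### 5.2. Proof of Lemma 2

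We may assume $\rho\ge30$, since otherwise $\Omega=\emptyset$ will do. For the adjacency matrix put $W=A-\mathcal A$, $V=0$ and $R=1$. For the Laplacian put

$$
W=\mathcal D^{-1/2}(A-\mathcal A)\mathcal D^{-1/2},\qquad V=\mathcal D^{-1}D-I,\qquad R=1/\delta.
$$

The row sums of $\mathcal A$ give $\|\mathcal A\|_2\le\Delta$. A normalized Laplacian with positive degrees is symmetric and similar to a stochastic matrix, so it has spectral norm one. Thus $R\lambda\le\sigma^2$ in both cases.

We claim that for $Y=W$ and for $Y=V$,

$$
\mathbb E\|Y\bar H\|_F^2\le K\sigma^2,
\qquad
\mathbb P(\|Y\|_2>\lambda/5)\le2Ne^{-\rho/76}. \tag{5.2}
$$

The entries in a row of $A-\mathcal A$ are independent, and only the diagonal one can have non-zero mean. Products of distinct entries in a row therefore have mean zero. Moreover $\mathbb E(A_{ij}-\mathcal A_{ij})^2\le\mathcal A_{ij}$ for all $i,j$. It follows that $\mathbb EY^2$ is diagonal with entries at most $\sigma^2$. Indeed, $(\mathbb EW^2)_{ii}\le\sum_j\mathcal A_{ij}\le\Delta$ for the adjacency matrix, while for the Laplacian both $(\mathbb EW^2)_{ii}$ and $\mathbb EV_{ii}^2$ are at most $\sum_j\mathcal A_{ij}/(\mathcal D_{ii}\delta)=1/\delta$. Taking the trace of $\bar H^T(\mathbb EY^2)\bar H$ gives the first half of (5.2).

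For the second half, $W-\mathbb EW$ is a sum over the pairs $i\le j$ of independent centered symmetric matrices of norm at most $R$. Likewise, each $V_{ii}-\mathbb EV_{ii}$ is a sum of independent centered scalars bounded by $R$. Centering does not increase second moments. Apply Proposition 1 with $t=\lambda/6$ to the matrix sum, and to each of the $N$ scalar sums with a union bound. Since $2\sigma^2+2Rt/3\le19\sigma^2/9$, we obtain

$$
\mathbb P(\|Y-\mathbb EY\|_2\ge\lambda/6)\le2Ne^{-\rho/76}.
$$

The matrix $\mathbb EY$ is diagonal, and $\|\mathbb EY\|_2\le R\le\lambda/\rho\le\lambda/30$. This proves (5.2).

Let $\Omega$ be the event that $\|W\|_2$ and $\|V\|_2$ are both at most $\lambda/5$. It has the required probability. For the adjacency matrix $E=W$, and we are done.

For the Laplacian, $\lambda\le1$, so all degrees are positive on $\Omega$. There the diagonal matrix $T=(I+V)^{1/2}$ satisfies $|1-T_{ii}|\le|V_{ii}|$ and $\|T^{-1}\|_2\le5/4$. The identity $TLT=\mathcal L+W$ can be rearranged as

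$$
E=L(I-T)+T^{-1}\big(W+(I-T)\mathcal L\big).
$$

Since $\mathcal L\bar H=\bar H\bar S$ and $\|L\|_2=\|\mathcal L\|_2=\|\bar S\|_2=1$, on $\Omega$ we have

$$
\|E\|_2\le\tfrac94\|V\|_2+\tfrac54\|W\|_2\le\tfrac7{10}\lambda,
\qquad
\|E\bar H\|_F\le\tfrac94\|V\bar H\|_F+\tfrac54\|W\bar H\|_F.
$$

By (5.2) and the triangle inequality in $L^2$, the last expression has second moment at most $(7/2)^2K\sigma^2$. ∎

### 5.3. Proof of Lemma 3

Give node $i\in C_k$ the weight $\bar H_{ik}^2\ge m^2$, and let $w_{kl}$ be the total weight of $C_k\cap\hat C_l$. Then $\sum_lw_{kl}=1$ for every $k$. Put $\mu_l=\max_kw_{kl}\le1$.

Only the nodes of $C_k\cap\hat C_l$ contribute to $(\bar H^T\hat H)_{kl}$. By the Cauchy–Schwarz inequality,

$$
\sum_k(\bar H^T\hat H)_{kl}^2\le\sum_kw_{kl}\sum_{i\in C_k}\hat H_{il}^2\le\mu_l.
$$

Hence $\sum_l(1-\mu_l)\le s^2$ by (3.2).

For each $l$ with $\mu_l>1/2$, choose $\pi(l)$ so that $w_{\pi(l),l}=\mu_l$. These choices are distinct, because each row of $(w_{kl})$ sums to one. Extend $\pi$ arbitrarily to a permutation. Then for every $l$,

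$$
1-w_{\pi(l),l}\le2(1-\mu_l).
$$

Indeed, the left side equals $1-\mu_l$ when $\mu_l>1/2$, and otherwise the right side is at least one.

At least $Nr$ nodes are mis-clustered under $\pi$, and their total weight is $K-\sum_lw_{\pi(l),l}$. Therefore

$$
Nm^2r\le\sum_l(1-w_{\pi(l),l})\le2s^2. \qquad∎
$$

### 5.4. Proof of Theorems 1 and 2

On the event $\Omega$ of Lemma 2, Lemma 1 gives $s\le10\|E\bar H\|_F/\lambda$. Lemmas 3 and 2 then give

$$
\mathbb E[r\,\mathbf 1_\Omega]\le\frac{200}{Nm^2\lambda^2}\cdot\frac{49}4K\sigma^2=\frac{2450\,K}{Nm^2\rho}.
$$

Markov's inequality and the bound on $\mathbb P(\Omega^c)$ prove Theorem 1.

For Theorem 2, condition (a) gives $K/(Nm^2)=O(1)$. Since $M$ has $K$ eigenvalues of absolute value at least $\lambda$, we have $\|M\|_F\ge\sqrt K\lambda$. Squaring (b) and (c) and inserting this bound yields

$$
\lambda^{\mathcal A}\ge16\sqrt{\Delta\log(2N/\epsilon)},
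\qquad
\lambda^{\mathcal L}\ge16\sqrt{3\log(4N/\epsilon)/\delta}.
$$

Thus $\rho\ge256\log N$ for both inputs. By (3.3), there is a constant $C$ such that for every $\eta>0$,

$$
\mathbb P(r\ge\eta)\le\frac4{N^2}+\frac C{\eta\log N}\longrightarrow0. \qquad∎
$$

## References

[1] Chung, F. and Radcliffe, M. (2011). On the spectra of general random graphs. *Electron. J. Combin.* **18**, P215.

[2] Dache, A., Vandaele, A. and Gillis, N. (2026). Matrix factorization framework for community detection under the degree-corrected block model. arXiv:2601.06262.

[3] Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

[4] Ding, C., Li, T., Peng, W. and Park, H. (2006). Orthogonal nonnegative matrix tri-factorizations for clustering. *Proc. ACM SIGKDD*, 126–135.

[5] Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

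[6] Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83**, 016107.

[7] Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* **43**, 215–237.

[8] Luo, Y., Han, R. and Zhang, A. R. (2020). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312.

[9] Meilă, M. (2012). Local equivalences of distances between clusterings—a geometric perspective. *Mach. Learn.* **86**, 369–389.

[10] Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

[11] Paul, S. and Chen, Y. (2016). Orthogonal symmetric non-negative matrix factorization under the stochastic block model. arXiv:1605.05349.

[12] Paul, S. and Chen, Y. (2025). Orthogonal symmetric non-negative matrix factorization under the stochastic block model. *Statist. Sinica* **35**, 1811–1834.

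[13] Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *Adv. Neural Inf. Process. Syst.* **26**.

[14] Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* **39**, 1878–1915.

[15] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
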